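# Optimal Strategies in an $n$-Player Sequential Contest with Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a sequential contest in which efforts can fail, failure is costly, and the highest successful effort wins. Pannunzio, Shaffer, Shaver and Sundaram solved this game for two players whose power-law failure functions share one exponent. We solve it for any number of players with arbitrary abilities, costs and exponents, under complete information and a fixed tie-breaking rule. First, we give a finite recursion for all optimal strategies and show that the leader deters, competes or folds according to two thresholds. Next, we prove that a one-line deterrence formula describes the equilibrium for all abilities if and only if every pair of players satisfies an explicit condition. For a common exponent, the condition is that the product of their normalized costs is at least one. Finally, we show that the general solution is necessarily complicated. Strategies can have exponentially many discontinuities even with linear failure functions, and with unequal exponents written in binary it is NP-hard to decide whether the leader competes. Approximate equilibria can nevertheless be computed efficiently.

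## I. Introduction

In a *sequential contest with failures*, players move one at a time, and each attempts a level of performance after seeing the results so far. An ambitious attempt is harder to match, but is also more likely to end in a costly failure. A sports final in which each athlete has one run is a natural example.

The literature on sequential contests mostly treats effort as certain and costly. Hinnosaar [6] solves sequential Tullock contests with many players. Segev and Sela [8] and Deng, Fu, Wu and Zhu [7] study sequential all-pay auctions.

Risky attempts appear in the literature on games of boldness. Gerchak and Henig [2] study the sequential game in which all players face the same success probabilities and failure is free, and show that later players have an advantage. Henig and O'Neill [3] compare several information structures. When attempts are unobserved, the game is a many-player silent duel [4], [5].

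The closest work is that of Pannunzio, Shaffer, Shaver and Sundaram [1], whose model has unequal abilities and failure costs. Their main theorem gives the leader's optimal effort for two players with a common failure exponent. The leader forces the follower to fold, competes at an interior effort, or folds. The middle case occurs for some abilities exactly when the product of the normalized costs is below one. They leave the case of more than two players open.

In this paper, we remove the restrictions on both the number of players and the exponents. Our contributions are as follows.

1. We characterize the optimal strategy of every player by a finite recursion (Theorem 1), and extend the three regimes of [1] to $n$ players (Theorem 2(a)).
2. We extend the cost criterion of [1] to unequal exponents. We prove that its pairwise version is necessary and sufficient for a simple deterrence formula to hold for all abilities (Theorem 2(b),(c)).
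3. We show that the exponential size of the recursion is unavoidable, even with a common exponent. With unequal exponents written in binary, the leader's decision is NP-hard. We also compute approximate equilibria efficiently (Theorem 3).

The backward induction is standard, as in [2]. Our construction for item 3 iterates a running-maximum operation, which is the one in Riesz's rising sun lemma [10]. Exponentially many breakpoints and computational hardness also occur together in one-clock priced timed games [9], although we use no result from that setting.

Section II formulates the game, and Section III derives the optimal strategies. Section IV studies their complexity. Section V gives utilities and examples, and Section VI concludes.

## II. Problem Formulation

Players $n,n-1,\dots,1$ move once each, in that order, where $n\ge2$. Player $n$ is the *leader*. Each player observes all earlier efforts and outcomes and then chooses an effort $x\ge0$. The highest successful effort wins, and ties go to the later mover. All parameters are common knowledge.

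The winner receives $W_1$ and every other player receives $W_2<W_1$. As in [1], we subtract $W_2$ and divide by $W_1-W_2$. Thus winning is worth $1$, losing is worth $0$, and Player $k$ pays a normalized cost $c_k\ge0$ on failing.

The *record* $s$ is the highest successful effort so far, and is initially $0$. A player *matches* by choosing $s$ and *folds* by choosing $0$. We study the subgame-perfect equilibrium with the following tie-breaking rule: a player folds if no effort has positive expected utility, and otherwise chooses the largest optimal effort.

### A. Failure Function

Player $k$ has an ability $m_k>0$ and an exponent $r_k\ge1$. Independently of the others, this player fails at effort $x$ with probability
$$f_k(x)=\min\{1,(x/m_k)^{r_k}\}.$$
Define
$$\tau_k=m_k(1+c_k)^{-1/r_k},\qquad T_k=\max_{j\le k}\tau_j,\qquad T_0=0.$$
The utility of effort $x$ is at most $1-(1+c_k)f_k(x)$, which is positive only for $x<\tau_k$. Hence Players $k,\dots,1$ all fold at any record $s\ge T_k$.

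## III. Optimal Strategies for Each Player

### A. Follower Analysis

Let $G_k(x)$ be the probability that a record $x$ survives the moves of Players $k,\dots,1$, with $G_0\equiv1$. A player who is overtaken cannot win. The expected utility of Player $k$ from an effort $x\ge s$ is therefore
$$U_k(x)=(1-f_k(x))\,G_{k-1}(x)-c_kf_k(x),\tag{1}$$
while efforts below $s$ yield at most $0$.

If $U_k\le0$ on $[s,\infty)$, Player $k$ folds, and we put $q_k(s)=1$. Otherwise Player $k$ chooses the largest maximizer $\sigma_k(s)$ of $U_k$ on $[s,\infty)$, and we put $q_k(s)=f_k(\sigma_k(s))$. Then
$$G_k=G_{k-1}\,q_k.\tag{2}$$

On an interval where $G_{k-1}(x)=Ax^\beta$, the *peak* of Player $k$ is the largest positive root, if there is one, of
$$\beta Ax^\beta\bigl(1-(x/m_k)^{r_k}\bigr)=r_k(x/m_k)^{r_k}(Ax^\beta+c_k).\tag{3}$$

**Theorem 1.** *The recursion (1)–(2) is well defined, and each $G_k$ is nondecreasing and right-continuous. For $k\ge1$, the half-line splits into at most $2\cdot4^{k-1}$ pieces $[l,l')$ on each of which $G_k(x)=Ax^\beta$ with $A>0$ and $\beta\ge0$.*

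*Let $[l,l')$ be a piece of $G_{k-1}$, let $p$ be its peak, and let $v=\max\{0,\max_{x\ge l'}U_k(x)\}$. Player $k$ acts on this piece as follows.*

1. *Suppose that $l<p<l'$ and $U_k(p)>v$. Let $u$ be the first point of $[l,p]$ where $U_k\le U_k(p)$, and let $u'$ be the first point of $[p,l')$ where $U_k\le v$. Player $k$ matches on $[l,u)$ and $[p,u')$, plays $p$ on $[u,p)$, and on $[u',l')$ acts as at record $l'$.*
2. *Otherwise, let $u'$ be the first point of $[l,l')$ where $U_k\le v$. Player $k$ matches on $[l,u')$, and on $[u',l')$ acts as at record $l'$.*

*Here $u'=l'$ if no such point exists. If $l'=\infty$, then $v=0$ and acting as at $l'$ means folding.*

*Proof.* We use induction on $k$. Since $G_{k-1}$ is nondecreasing and right-continuous, $U_k$ is upper semicontinuous. Also $U_k\le0$ on $[m_k,\infty)$. Hence $\sigma_k(s)$ exists whenever it is needed.

Write $r=r_k$, $c=c_k$ and $a=m_k^{-r}$. On the given piece, $U_k$ agrees with
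$$\tilde U(x)=(1-ax^r)(Ax^\beta+c)-c$$
wherever either is positive. We have
$$x^{1-\beta}\tilde U'(x)=\beta A-aA(\beta+r)x^r-acr\,x^{r-\beta}.$$
The right side is strictly concave in $\ln x$ and tends to $-\infty$ as $x\to\infty$. Thus $\tilde U$ is strictly decreasing, except on a possibly empty interval ending at $p$, where it is strictly increasing. If $l'<\infty$, then $\tilde U(l')\le v$, because $G_{k-1}$ can only jump upward.

In case 1, the best choice at a record $s<p$ is therefore $s$ or $p$, and $s$ is strictly better exactly on $[l,u)$. From $p$ onward $\tilde U$ decreases, so Player $k$ matches exactly while $\tilde U>v$. In case 2, $\tilde U\le v$ on any part of the piece where it increases. So $\{\tilde U>v\}$ is an initial segment on which $\tilde U$ decreases. This proves both rules.

Each piece splits into at most four, and on each of them $q_k$ is a positive constant or equals $ax^r$. For $k=1$ there are two pieces, $[0,\tau_1)$ and $[\tau_1,\infty)$. This gives the count, the monomial form and right-continuity.

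Finally, let $s<s'$. A player who folds at $s$ also folds at $s'$. If the player folds at neither, then either $\sigma_k(s')=\sigma_k(s)$ or $\sigma_k(s)<s'\le\sigma_k(s')$. Hence $q_k$ and $G_k$ are nondecreasing. ∎

**Key insights:** Player 1 only matches or folds. An earlier player may also *raise* the record, either to a peak or to the endpoint of a piece. Where a player switches from matching to raising, the chance of failure jumps. This jump becomes a new target for those who move earlier.

### B. Leader Analysis

Write $G=G_{n-1}$, $T=T_{n-1}$, $r=r_n$ and $c=c_n$. The parameter $a=m_n^{-r}$ measures the weakness of the leader. Define
$$a_D=\inf_{0\le x<T}\frac{1-G(x)}{(1+c)T^r-(G(x)+c)x^r},\qquad a_F=\sup_{0<x\le T}\frac{G(x)}{(G(x)+c)x^r}.$$
Neither quantity depends on $m_n$. Also define
$$K(\rho)=\sup_{0<t<1}t^{\rho-1}(1-t)=\begin{cases}\infty,&\rho<1,\\ 1,&\rho=1,\\ (\rho-1)^{\rho-1}/\rho^{\rho},&\rho>1.\end{cases}$$
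For $k>j$ and $\rho=r_j/r_k$, call the pair $(k,j)$ *competitive* if
$$(\rho-1)c_k<1\quad\text{and}\quad c_k(1+c_j)<K(\rho)(1+c_k)^\rho.\tag{4}$$
When $r_j=r_k$, condition (4) reads $c_jc_k<1$. The following theorem is our main result.

**Theorem 2.**

*(a) For every $n\ge2$ we have $a_D\le a_F$, and the leader's optimal effort is*
$$x_n^*=\begin{cases}T,&a\le a_D\text{ and }a<a_F,\\ \hat x,&a_D<a<a_F,\\ 0,&a\ge a_F.\end{cases}$$
*Here $\hat x$ is the largest maximizer of $U_n$ among the endpoints and peaks of the pieces of $G$ that lie in $(0,T)$. There are at most $4^{n-1}$ such candidates.*

*(b) For $n=2$, we have $a_D<a_F$ if and only if $(2,1)$ is competitive. In that case $\hat x$ is the peak for $Ax^\beta=(x/m_1)^{r_1}$, and the leader folds if and only if $c_2(m_1/m_2)^{r_1}\ge K(r_1/r_2)$.*

*(c) Fix the costs and exponents of $n$ players. No pair is competitive if and only if the following holds for every vector of abilities: at every record $s$, each Player $k$ plays*
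$$\max\{s,T_{k-1}\}\ \text{ if this is less than }\tau_k,\quad\text{and folds otherwise.}\tag{5}$$

**Key insights:** For any number of players, a strong leader makes all followers fold, a weak leader folds, and a leader of intermediate ability competes. Some of these ranges may be empty.

For $n=2$ and a common exponent $r$, put $\alpha=(m_1/m_2)^r$. Equation (3) gives $\hat x=m_2\sqrt[r]{(1-c_2\alpha)/2}$, and we recover Theorem 2 of [1]. The only difference is the tie between $T$ and $\hat x$, which [1] resolves toward $\hat x$.

Unequal exponents change the picture. With two players and $r_1<r_2$, the leader never folds, however weak the leader is and however costly failure is.

Under the condition of part (c), each player needs only one number about the remaining field, namely $T_{k-1}$. For a common exponent, this covers all contests with $c_jc_k\ge1$ for all $j\ne k$.

### Building the Proof of Theorem 2

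We first show that the leader's utility is essentially affine in $a$.

**Lemma 1.** *Let $L_x(a)=G(x)-a(G(x)+c)x^r$. Then $U_n(x)=L_x(a)$ whenever either is positive, and $L_x(a)<L_T(a)$ for $x>T$. Moreover, $a_D\le a_0\le a_F$, where $a_0=1/((1+c)T^r)$. If $a_F=a_0$, then $a_D=a_0$.*

*Proof.* The two functions agree for $x\le m_n$, and both are nonpositive beyond. The comparison with $L_T$ holds because $G=1$ on $[T,\infty)$.

Player 1 matches a zero record without risk, so $G(0)=0$. Taking $x=0$ in $a_D$ and $x=T$ in $a_F$ gives $a_D\le a_0\le a_F$. If $a_F=a_0$, then $L_x(a_0)\le0=L_T(a_0)$ for all $x\le T$, which rearranges to $a_D\ge a_0$. ∎

Next, let $U^{kj}$ be the utility (1) of Player $k$ when Player $j$ is the only follower. The survival probability is then $f_j$ on $[0,\tau_j)$ and $1$ afterward.

**Lemma 2.** *Let $\rho=r_j/r_k$ and $\alpha=(m_j/m_k)^{r_j}$, and suppose that $\tau_k\le\tau_j$. Then $U^{kj}$ takes a positive value if and only if $(\rho-1)c_k<1$ and $\alpha c_k<K(\rho)$. When $\tau_k=\tau_j$, this is condition (4).*

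*Proof.* The assumption means that $\alpha\ge(1+c_j)/(1+c_k)^\rho$, with equality when $\tau_k=\tau_j$. Positive values require $0<x<\tau_k$. There $t=f_k(x)$ ranges over $(0,1/(1+c_k))$, and
$$U^{kj}(x)=\frac t\alpha\left(t^{\rho-1}(1-t)-\alpha c_k\right).$$
If $(\rho-1)c_k<1$, the supremum of $t^{\rho-1}(1-t)$ on this range is $K(\rho)$. Indeed, it is approached as $t\to0$ when $\rho\le1$, and attained at $t=1-1/\rho$ when $\rho>1$. If $(\rho-1)c_k\ge1$, the function increases on the range, so it is at most $c_k/(1+c_k)^\rho\le\alpha c_k$. ∎

### C. Theorem 2 Proof

*Proof.* (a) By Lemma 1, the leader folds exactly when $L_x(a)\le0$ on $(0,T]$, which means $a\ge a_F$. Otherwise, $T$ is optimal exactly when $L_T(a)\ge L_x(a)$ for all $x<T$, which means $a\le a_D$. In the remaining case the optimum lies in $(0,T)$. By Theorem 1, it is the left endpoint or the peak of one of at most $2\cdot4^{n-2}$ pieces.

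(b) By Lemma 1, $a_D<a_F$ if and only if the leader does not fold at $a=a_0$, that is, when $\tau_2=\tau_1$. By Lemma 2, this is (4). The only candidate in $(0,\tau_1)$ is the peak of the first piece.

Suppose that (4) holds. Lemma 2 gives the folding criterion when $\tau_2\le\tau_1$. When $\tau_2>\tau_1$, we have $U_2(\tau_1)>0$ and $\alpha c_2\le c_2(1+c_1)/(1+c_2)^\rho<K(\rho)$, so the criterion is again correct.

(c) Suppose that no pair is competitive. Then $r_j\ge r_k$ for all $k>j$. Parts (a) and (b), applied to each pair, give
$$U^{kj}(x)\le\max\{0,U^{kj}(\tau_j)\}\quad\text{for all }x.\tag{6}$$
We prove (5) by induction on $k$, together with the following claim: some $j\le k$ has $\tau_j=T_k$ and $G_k\le f_j$ on $[0,\tau_j)$. Both statements hold for $k=1$.

Let $j$ be the index supplied for $k-1$. Then $U_k\le U^{kj}$, and both functions equal $1-(1+c_k)f_k$ on $[\tau_j,\infty)$.

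If $\tau_k\le\tau_j$, then (6) shows that Player $k$ always folds. Thus $G_k=G_{k-1}$, and the same $j$ works.

If $\tau_k>\tau_j$, then (6) shows that $\tau_j$ maximizes $U_k$. Beyond $\tau_j$, the utility is positive and strictly decreasing until $\tau_k$. This proves (5), and it gives $G_k=f_k$ on $[\tau_j,\tau_k)$. For $x<\tau_j$,
$$G_k(x)\le f_j(x)f_k(\tau_j)\le(x/\tau_j)^{r_j}f_k(\tau_j)\le(x/\tau_j)^{r_k}f_k(\tau_j)=f_k(x).$$
So the claim holds with index $k$.

Conversely, let $(k,j)$ be competitive, and choose abilities with $\tau_k=\tau_j$. By Lemma 2, $U^{kj}(x_0)>0$ for some $x_0\in(0,\tau_j)$. Give every other player an ability below $x_0$. Then $U_k(x_0)=U^{kj}(x_0)>0$, so Player $k$ does not fold at record $0$. Since $T_{k-1}=\tau_k$, this contradicts (5). ∎

## IV. Complexity of the Optimal Strategies

Theorem 2(a) involves exponentially many candidates. We now show that this reflects the game itself.

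**Theorem 3.**

*(a) For every $n\ge3$, there is a contest with all exponents equal to $1$ in which $G_k$ has at least $2^{k-2}$ discontinuities for $2\le k\le n$. In this contest, the leader's optimal effort, as a function of $m_1$ alone, has at least $2^{n-3}$ discontinuities.*

*(b) It is NP-hard to decide whether $x_n^*>0$. Here $n$ is part of the input, and the abilities and costs are rationals and the exponents are integers, all written in binary.*

*(c) For every contest and $\delta\in(0,1)$, one can compute strategies from which no player gains more than $\delta$ by deviating after any history. This takes $O(n^2/\delta)$ arithmetic operations and evaluations of the $f_k$ and their inverses.*

**Key insights:** With two players, varying the follower's ability produces at most three regimes. With $n$ players it can produce exponentially many, already in the common-exponent model of [1]. By part (b), no formula for the leader's exact decision can be evaluated in polynomial time for general exponents, unless P = NP.

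### Building the Proof of Theorem 3

We work in a narrow window of efforts, where the recursion is almost linear.

A *program* is a list of *steps* $(\lambda_k,\mu_k)$, $k=3,4,\dots$, with $\lambda_k$ a positive integer and $\mu_k\ge1$. Put $\Lambda_2=1$, $\Lambda_k=\Lambda_{k-1}+\lambda_k$ and $\eta=1/100$. We write $\Lambda$ for the current value of $\Lambda_k$.

A *run* of the program is a sequence of functions on $[0,1]$. It starts with $h_2(0)=1$ and $h_2=0$ on $(0,1]$, and continues by
$$h_k(z)=h_{k-1}(z)+\lambda_k\,(z-\zeta_k(z)).\tag{7}$$
Here $\zeta_k(z)$ is the smallest maximizer on $[0,z]$ of the *score* $h_{k-1}+\varphi_k$, and $\varphi_k$ is any $C^1$ function with $|\varphi_k'-\mu_k|\le\eta$.

**Lemma 3.** *Given a program, let $\Gamma=\max_k(\mu_k+\Lambda_k)$, $0<\gamma\le10^{-4}\Gamma^{-2}$ and $\varepsilon=\ln(1+\gamma)$. Suppose that $\tau_1\le e^{-\varepsilon}$ and $(m_2,r_2,c_2)=(1+\gamma,1,\gamma)$. For each step, let $r_k=\lambda_k$, $c_k=0$ and*
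$$\left|\ln m_k-\frac1{\lambda_k}\ln\frac{\mu_k+\Lambda_k}{\mu_k+\Lambda_{k-1}}\right|\le\gamma.$$
*Then $G_k(x)=\prod_{j=3}^kf_j(x)$ for $x\ge1$. Moreover, there is a run such that, for $x=e^{-\varepsilon z}$ with $z\in[0,1]$,*
$$\sigma_k(x)=e^{-\varepsilon\zeta_k(z)}\ \ (k\ge3),\qquad \ln\frac{G_k(x)}{G_k(1)}=\varepsilon\,(h_k(z)-1-\Lambda_kz)\ \ (k\ge2).$$

*Proof.* Player 1 folds at all the records in question, and $\tau_2=1$. Hence $G_2(x)=x/(1+\gamma)$ on $[e^{-\varepsilon},1)$ and $G_2=1$ on $[1,\infty)$, as claimed.

Let $k\ge3$ and $S=\mu_k+\Lambda_{k-1}$. On $[e^{-\varepsilon},1]$, the logarithm of $f_k$ is within $2\lambda_k\gamma$ of $\ln(S/(S+\lambda_k))$. Thus $1/f_k-1$ equals $\lambda_k/S$ up to a relative error of $3\gamma\Gamma$. It follows that $m_k>1$ and
$$\left|\frac{\lambda_kf_k}{1-f_k}-S\right|\le4\gamma\Gamma^2\le\eta.\tag{8}$$

On $[1,m_k)$, the function $\ln U_k$ is continuous, and its slope in $\ln x$ is at most $\Lambda_{k-1}-(S-\eta)<0$. So $q_k=f_k$ on $[1,\infty)$, and Player $k$ never raises above $1$ from a record $s\le1$.

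In the window, $\varepsilon^{-1}\ln U_k$ equals $h_{k-1}+\varphi_k$ plus a constant, where
$$\varphi_k(z)=\varepsilon^{-1}\ln\bigl(1-f_k(e^{-\varepsilon z})\bigr)-\Lambda_{k-1}z.$$
By (8), $|\varphi_k'-\mu_k|\le\eta$. This gives the formula for $\sigma_k$. Finally, $q_k(x)/q_k(1)=e^{-\varepsilon\lambda_k\zeta_k(z)}$, which gives (7). ∎

By induction, each $h_k$ is nonnegative, left-continuous, and affine between finitely many downward jumps. Its slopes are integers in $[0,\Lambda_k]$. A *drop* $(p,H,D)$ is a jump at $p$ of size $H$, with slope $D$ immediately to its right.

The score increases strictly between drops. Hence $\zeta_k(z)=z$ except on finitely many disjoint *flats* $[p,u]$. Each flat starts at a drop $p$, and $\zeta_k=p$ on it. A step $(\lambda,\mu)$ adds $\lambda$ to the slope on each flat and preserves the sizes of old drops. If $u<1$, it creates a drop of size $\lambda(u-p)$ at $u$. Since the score at $u$ is at most the score at $p$,
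$$(\mu-\eta)(u-p)\le\text{total size of the old drops in }[p,u).\tag{9}$$

Call $h$ *$\kappa$-spaced* if each drop of size $H$ is at distance at least $H/\kappa$ from the next drop, or from $1$ if it is the last. The function $h_2$ is $1$-spaced. The next lemma doubles the number of drops.

**Lemma 4.** *Let $h$ be $\kappa$-spaced, and apply a step $(\lambda,\mu)$ with $\mu\ge2\kappa+1$. Each drop $(p,H,D)$ is replaced by the two drops*
$$(p,H,D+\lambda)\quad\text{and}\quad(p+\ell,\lambda\ell,D),\qquad\text{where }|H/\ell-(\mu+D)|\le\eta.$$
*The new function is $(\mu+\Lambda)$-spaced, with $\Lambda$ taken after the step.*

*Proof.* The score falls by $H$ at $p$ and then rises at a rate within $\eta$ of $\mu+D$. It recovers after a distance $\ell\le H/(2\kappa)$, before the next drop. So the flats are exactly the intervals $[p,p+\ell]$. The gap after $p$ is $\ell\ge H/(\mu+\Lambda)$. The gap after $p+\ell$ is at least $H/\kappa-\ell\ge\ell\ge\lambda\ell/(\mu+\Lambda)$. ∎

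We also need a device that favors drops of small slope. For integers $B\ge0$, $L\ge200$ and $Q\ge1$, a *gate* consists of the four steps $(Ql_i,\ Q\nu_i-B-\tfrac12)$, where
$$(l_i,\nu_i)=(1,4),\ (2,4),\ (97,7),\ (L,25).$$

**Lemma 5.** *There is an absolute constant $\xi_0\in(0,1/100)$ with the following property. Let $0<\xi\le\xi_0$, and apply a gate with $Q\ge(\Lambda+B+1)/\xi$, where $\Lambda$ is taken before the gate. Let $(p,H,D)$ be the only drop in $[p,p+H/Q]\subset[0,1)$, and suppose that no flat of the gate starting to the left of $p$ reaches $p$.*

*Then all flats starting in this interval stay in it. Call the drops created there by the fourth step the successors of $p$. Each successor has size at least $H$, and is at distance at least $H/(200Q)$ from all other drops. Moreover:*

1. *If $D\le B$, one successor has slope $D$ and size between $0.4e^{-\xi}LH$ and $0.4e^{\xi}LH$. The others have size at most $0.32LH$.*
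2. *If $D>B$, every successor has slope greater than $B$ and size at most $0.32LH$.*

The proof is a direct computation and is given in the Appendix.

### A. Theorem 3 Proof

*Proof of (a).* Use $n-2$ steps with $\lambda_k=1$, choosing each $\mu_k$ large enough for Lemma 4. Then $h_k$ has $2^{k-2}$ drops, and the last step has $2^{n-3}$ flats. Lemma 3 gives the contest and the discontinuities of $G_k$.

Take $r_1=1$, and fix $c_1$ with $1/(1+c_1)<U_n(1)$. This is possible because $U_n(1)$ is positive and does not depend on Player 1 while $\tau_1\le1$. Now vary $m_1$ so that $\tau_1=e^{-\varepsilon z}$ with $z\in[0,1]$.

On $[\tau_1,\infty)$, the function $U_n$ is unchanged, because play at a record depends only on play at that record and higher ones. Below $\tau_1$, we have $U_n\le f_1<1/(1+c_1)<U_n(1)$. Hence $x_n^*=e^{-\varepsilon\zeta_n(z)}$, which jumps at the right end of each flat. ∎

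*Proof of (b).* We reduce from Subset Sum, which is NP-complete [11]. Given $q$ positive integers and a positive target $t$ not exceeding their sum, it asks whether some subset sums to $t$.

*Step 1: Padding.* Let $M$ be twice the sum of the given integers. Let $C\ge\max\{q,2\}$ be the least integer such that $N=4C^2$ satisfies $16^C\ge100MN^3$. Denote the given integers by $v_{C+1},\dots,v_{C+q}$, and set $v_i=0$ for $C+q<i\le N$. Put
$$y_i=Mi+v_i\quad(C<i\le N),\qquad B=MN+t,\qquad y(I)=\sum_{i\in I}y_i.$$
If $y(I)=B$, then reduction modulo $M$ gives $\sum_{i\in I}v_i=t$. Conversely, the indices of a solution sum to at most $2C^2$. Adding one zero item brings the index sum to $N$, and then $y(I)=B$. So the answer is yes exactly when $y(I)=B$ for some $I$.

*Step 2: One drop for each subset.* For $i=C+1,\dots,N$, apply the step $(y_i,\mu)$, where $\mu$ is an integer within $1$ of $y_ie^{3y_i/M}$. Throughout these steps $\Lambda\le MN^2$ and $\mu\ge M16^C$. Each $\mu$ is at least four times the previous one, because $y_{i+1}-y_i\ge M/2$. Hence Lemma 4 applies at every step.

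At step $i$, a drop gives rise to one drop with the same size and with slope increased by $y_i$, and one new drop with the same slope. The size of the new drop is smaller by the factor $e^{-3y_i/M}$, up to an error of at most $1/(25MN)$ in the logarithm.

At the end there is one drop for each $I\subseteq\{C+1,\dots,N\}$. It has slope $y(I)$, and its size $H_I$ satisfies
$$\left|\ln\frac{H_I}{H_0}-\frac{3y(I)}M\right|\le\frac1{4M},\qquad H_0=\exp\Bigl(-\frac3M\sum_iy_i\Bigr).\tag{10}$$
All sizes lie in $[H_0/2,2]$, so their total is at most $Z_0=2^{N+1}$. The function is $\kappa$-spaced, with $\kappa$ given by Lemma 4. Put $w_0=H_0/(2\kappa)$, and call all these drops *live*.

*Step 3: Gates.* Choose integers $R=O(N^2)$ and $L$, and a number $\xi$, with
$$0.8^R\le H_0/2,\qquad L\ge300MR\,5^RZ_0/H_0,\qquad \xi=\min\{\xi_0,1/(4MR)\}.$$
Apply $R$ gates with these $B$ and $L$. Set $Z_i=(2L)^iZ_0$. For gate $i$, choose
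$$Q_i\ge\max\{(\Lambda+B+1)/\xi,\ 8Z_{i-1}/w_{i-1}\},\qquad w_i=H_0/(400Q_i).$$
After each gate, the live drops are the successors of the previously live drops. We claim that after gate $i$:

- the total size of all drops is at most $Z_i$;
- every live drop has size at least $H_0/2$ and is at distance at least $w_i$ from all other drops;
- $h(1)=0$, and there is no drop in $(1-w_i,1]$.

These statements hold for $i=0$. By (9), step $j$ of a gate multiplies the total size by at most $1+l_j/(\nu_j-\xi)$. The first three steps thus multiply it by at most $30$, and all four by at most $2L$.

Also by (9), the flats of gate $i$ have total length at most $3Z_{i-1}/Q_i<w_{i-1}/2$. Flats start at drops, and new drops arise only at the ends of flats. Hence no flat crosses the drop-free gap in front of a live drop or in front of $1$. Since $H/Q_i\le w_{i-1}/8$ for every live drop, Lemma 5 applies to each of them. As $w_i\le w_{i-1}/2$, the claim follows.

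Let $J_i$ be the total size of the drops that are not live after gate $i$. Such a drop either existed before the fourth step, or was created outside the intervals of Lemma 5. Flats outside those intervals involve only the earlier non-live drops and the drops they generate. Therefore $J_i\le30Z_{i-1}+2LJ_{i-1}$, and $J_R\le30RZ_{R-1}$.

Before the very last step, $h\le30Z_{R-1}$, because $h(1)=0$ and all slopes are nonnegative. That step adds to $h$ at most the largest size that it creates. If $H^*$ is the largest size of a live drop at the end, the final function therefore satisfies
$$H^*\le\max h\le H^*+60RZ_{R-1}.\tag{11}$$

Put $Y=(0.4L)^RH_0e^{3B/M}$. The choice of $L$ gives $60RZ_{R-1}\le Y/(10M)$, and in particular $Y\ge600M$. By (10) and Lemma 5, the final live drops descending from $I$ behave as follows.

- If $y(I)=B$, one of them has size at least $Ye^{-1/(2M)}$.
- If $y(I)\le B-1$, all have size at most $Ye^{-5/(2M)}$.
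- If $y(I)>B$, all have size at most $2(0.32L)^R\le Ye^{-3/M}$.

By (11) and $M\ge2$, we get $\max h\ge Ye^{-1/(2M)}$ in a yes-instance and $\max h\le Ye^{-2/M}$ in a no-instance. Let $\Theta$ be an integer within $1$ of $Ye^{-1/M}$. Then $\Theta\ge3$, and in every run
$$\max h\ge\Theta+2\ \text{ (yes)},\qquad\max h\le\Theta-2\ \text{ (no)}.\tag{12}$$

*Step 4: The leader.* Realize this program by Players $2,\dots,n-1$ as in Lemma 3, with rational parameters and $\gamma\le1/\Theta$. Let $\Lambda=\Lambda_{n-1}$, $r_n=1$ and $m_n=\Lambda/(\Lambda-1)$. Write $\Omega(x)=x/(m_n-x)$ for the leader's odds of failure. For $0<x<m_n$, we have $U_n(x)>0$ exactly when $G(x)/\Omega(x)>c_n$.

As a function of $\ln x$, $\ln\Omega$ is convex. It has slope $\Lambda$ at $x=1$, and second derivative at most $\Lambda^2$ for $x\le1$. Define
$$\Phi(x)=\frac1\varepsilon\ln\frac{G(x)/\Omega(x)}{G(1)/\Omega(1)}.$$
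Since $\varepsilon\Lambda^2\le1$, Lemma 3 gives
$$h(z)-\tfrac32\le\Phi(e^{-\varepsilon z})\le h(z)-1\quad(0\le z\le1),\qquad\Phi(x)\le0\quad(1\le x<m_n).$$
Choose a rational $c_n$ with $\varepsilon^{-1}\ln(c_n\Omega(1)/G(1))\in[\Theta-2,\Theta]$. By (12), $U_n$ takes a positive value on $[e^{-\varepsilon},\infty)$ exactly in a yes-instance.

Finally, set $r_1=1$, $m_1=\max\{1,m_n/c_n\}$ and $c_1=(1+\gamma)m_1-1$, so that $\tau_1=e^{-\varepsilon}$. For $x<\tau_1$ we have $U_n(x)\le x/m_1-c_nx/m_n\le0$. Hence $x_n^*>0$ exactly in a yes-instance.

It remains to check the size of the reduction. We have $C=O(q+\log M)$, so there are polynomially many players. Take $L$, each $Q_i$ and $1/\gamma$ to be integers within a constant factor of their least admissible values. Then $\log L$, $\log Q_1$ and each $\log(Q_i/Q_{i-1})$ are polynomially bounded, and hence so is $\log(1/\gamma)$. Also $G(1)\ge(2\Gamma)^{-n}$ and $\varepsilon\Theta\le1$. All parameters can therefore be computed to the stated tolerances, with polynomially many bits, in polynomial time. ∎

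*Proof of (c).* Let $J=\lceil1/\delta\rceil$. Let the grid $X$ consist of $0$ and the points $\tau_k(i/J)^{1/r_k}$ for $1\le k\le n$ and $1\le i\le J$. Solve (1)–(2) with efforts and records restricted to $X$. Merging the $n$ lists and making one backward pass per player takes $O(n^2J)$ operations.

At a record $s$, let each player act as at the least grid point $s^+\ge s$, and fold if there is none. A successful effort $x$ then survives with the same probability as $x^+$.

A deviation $x$ of Player $k$ with positive utility satisfies $s\le x<\tau_k$. Thus $x^+$ is available in the grid problem at $s^+$. Replacing $x$ by $x^+$ loses at most $(1+c_k)(f_k(x^+)-f_k(x))\le1/J\le\delta$. Each player moves only once, so this proves the claim. ∎

## V. Optimal Utilities for Each Player

Theorem 2(c) also gives all equilibrium utilities. Call Player $k$ *active* if $\tau_k>T_{k-1}$.

**Corollary 1.** *If no pair is competitive, inactive players have expected utility $0$. An active Player $k$ has expected utility*
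$$\bar u_k=\left(1-\Bigl(\frac{T_{k-1}}{\tau_k}\Bigr)^{r_k}\right)\prod_{i>k,\ i\text{ active}}f_i(T_{i-1}).$$

**Key insights:** Only players whose threshold $\tau_k$ exceeds that of every later mover take part, and the first of them to succeed wins. For $n=2$ and a common exponent, this is the high-cost case of Corollary 1 in [1].

*Proof.* By (5), inactive players always fold. If an active Player $i$ succeeds at $T_{i-1}$, all later players fold. So Player $k$ has a chance to win only if all earlier active players fail. In that event Player $k$ attempts $T_{k-1}$ and obtains $1-(1+c_k)f_k(T_{k-1})=1-(T_{k-1}/\tau_k)^{r_k}$. ∎

### A. Numerical Examples

First take four players with $r_k=c_k=1$, so that no pair is competitive.

| Player | $m_k$ | $\tau_k$ | Action at record $0$ | $\bar u_k$ |
|---|---|---|---|---|
| 4 | 12 | 6 | plays 3 | 1/2 |
| 3 | 4 | 2 | folds | 0 |
| 2 | 6 | 3 | plays 1 | 1/6 |
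| 1 | 2 | 1 | matches | 1/24 |

Next take three players with $r_k=1$, $(m_1,m_2,m_3)=(12,7,6)$ and $(c_1,c_2,c_3)=(1,0,0)$. By Theorem 1, Player 2 plays $3.5$ at records in $[0,3.5)$, matches on $[3.5,4)$, and raises to $\tau_1=6$ on $[4,6)$. On these intervals $G_2$ equals $x/24$, $x^2/84$ and $x/14$, respectively.

The leader's optimal effort is $4$, with utility $2/21$. This effort is not a stationary point of $U_3$, and it makes no follower fold. It provokes Player 2 into a risky attempt to deter Player 1, a motive that cannot arise with two players.

## VI. Conclusion

We solved the sequential contest with failures for any number of players and arbitrary exponents. The leader's three regimes persist, and a pairwise condition determines exactly when the deterrence formula holds for all abilities. In general, strategies can have exponentially many pieces, and the leader's exact decision is NP-hard. Our hardness proof uses exponents of very different sizes. It remains open whether the leader's effort can be computed in polynomial time when all exponents are equal.

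## VII. Appendix

### A. Proof of Lemma 5

Use the local coordinate $d=Q(z-p)/H\in[0,1]$ and the profile
$$P(d)=\frac{h(z)-h(p^+)-D(z-p)}H,$$
where the right limit $h(p^+)$ is taken before the gate. Initially $P(0)=1$ and $P=0$ on $(0,1]$.

By hypothesis, points to the left of $p$ play no role. At step $i$, the score is a positive affine transform of $P+\psi_i$, where $\psi_i(0)=0$ and
$$|\psi_i'-\nu_i-\theta|\le\eta/Q,\qquad\theta=(D-B-\tfrac12)/Q.$$
On a flat starting at $d_0$, the step adds $l_i(d-d_0)$ to $P$. Note that $|\psi_i'-\nu_i|\le\xi$. Also $\eta/Q\le0.02|\theta|$, because $D$ and $B$ are integers.

Below, $\theta_1,\theta_2,\dots$ denote averages of $\psi_i'-\nu_i$ over suitable intervals, and $\approx$ gives the limit as $\xi\to0$. One comparison is an equality in this limit, and we treat it exactly. All other comparisons are strict in the limit and do not involve $L$, so they hold once $\xi_0$ is a small enough absolute constant.

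*First step.* The only flat is $[0,b]$, where $b=1/(4+\theta_1)\approx1/4$. Afterward $P=d$ on $(0,b]$.

*Second step.* The flats are $[0,e]$ and $[b,g]$, where $e=1/(5+\theta_2)\approx1/5$ and $g\approx5/16$. Afterward
$$P=3d\text{ on }(0,e],\qquad P=d\text{ on }(e,b],\qquad P=2(d-b)\text{ on }(b,g],$$
and $P=0$ beyond $g$.

*Third step.* The first flat is $[0,F]$, where $F=1/(10+\theta_4)\approx1/10$. The next starts at $e$. The score at $b$ minus the score at $e$ is exactly
$$b-3e+(7+\theta_3)(b-e)=be\,\bigl[8\theta_2+\theta_3-10\theta_1+\theta_3(\theta_2-\theta_1)\bigr].$$
Each $\theta_i$ is within $0.02|\theta|$ of $\theta$. The bracket therefore differs from $-\theta$ by at most $(0.38+0.04\xi)|\theta|$, and has the sign of $-\theta$.

So the flat from $e$ ends just before $b$ if $D\le B$, and passes over $b$ if $D>B$. In the limit, the flats are
$$D\le B:\quad[0,\tfrac1{10}],\ [\tfrac15,\tfrac14],\ [\tfrac14,\tfrac5{18}],\ [\tfrac5{16},\tfrac{37}{112}];$$
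$$D>B:\quad[0,\tfrac1{10}],\ [\tfrac15,\tfrac5{18}],\ [\tfrac5{16},\tfrac{37}{112}].$$

*Fourth step.* The limiting score $P+25d$ has the following values at the drops, rounded to two decimals. When $D\le B$ there are two drops near $1/4$, and the table lists the larger score.

| $d$ | $0$ | $1/10$ | $1/5$ | $1/4$ | $5/18$ | $5/16$ | $37/112$ |
|---|---|---|---|---|---|---|---|
| $D\le B$ | 1 | 12.5 | 5.6 | 11.35 | 9.69 | 7.94 | 9.99 |
| $D>B$ | 1 | 12.5 | 5.6 | 11.35 | 14.54 | 7.94 | 9.99 |

The limiting flats are therefore
$$D\le B:\quad[0,\tfrac1{125}],\ [\tfrac1{10},\tfrac12];$$
$$D>B:\quad[0,\tfrac1{125}],\ [\tfrac1{10},\tfrac{81}{310}],\ [\tfrac5{18},\tfrac5{18}+0.304].$$
A flat of length $\ell$ creates a successor of size $LH\ell$. Every length exceeds $1/200$. Every right endpoint is more than $1/200$ away from all other drops and from $0$ and $1$. This gives the size and distance bounds, since $L\ge200$.

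If $D>B$, all lengths are below $0.32$, and slopes never decrease. This proves statement 2.

If $D\le B$, the long flat starts at $F$, where $P(F)=100F$, and ends where $P=0$. Its successor thus has slope $D$, and its length is
$$\frac{100}{(10+\theta_4)(25+\theta_5)}\in[0.4e^{-\xi},\,0.4e^{\xi}].$$
The other flat has length below $0.32$. This proves statement 1. ∎
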